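\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\St}{\widetilde{\Sigma}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Nb}{\mathcal{N}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\LARGE Inverses of Isotropic Covariances on Grids\\[4pt] Are Not Sparse}

\vspace{16pt}
\textbf{Abstract}
\end{center}

The stochastic partial differential equation approximation to the inverse of a Mat\'ern covariance is known to remain inexact as a grid is refined. We prove that in two or more dimensions no other sparse matrix, and no other isotropic covariance, removes this defect. On a large square grid of $n$ sites, every precision matrix with at most $kn$ nonzero entries, in any pattern, has Kullback--Leibler error at least $cn$ for every isotropic Gaussian field with lag-one correlation at least $\rho>0$. The constant depends only on $k$, $\rho$ and the dimension. White noise is the only exactly isotropic Gaussian Markov random field on the grid. We prove similar bounds for latent Markov models, such as finite elements on refined meshes, and, in the Mat\'ern case, for irregular locations and gridbox averages. It follows that none of these approximations estimates the variance parameter efficiently, even after a bias correction.

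\section{Introduction}

By a theorem of Schoenberg (1938), a continuous isotropic covariance on $\R^d$, plus an optional nugget, can be written as
\begin{align}\label{iso}
K[x]=\int_{[0,\infty]}\Omega(t\|x\|)\,\mu(dt).
\end{align}
Here $\mu$ is a finite nonzero measure, and $\Omega(\|x\|)$ is the average of $e^{i2\pi\omega\cdot x}$ over unit vectors $\omega$. The mass at $t=\infty$ is the nugget; there the integrand is $1$ if $x=0$ and $0$ otherwise. The class includes the Mat\'ern model with smoothness $\nu$ and inverse range $\alpha$, whose spectral density is proportional to $(\alpha^2+4\pi^2\|\omega\|^2)^{-\nu-d/2}$. This article asks whether any member of the class has an inverse that is sparse, exactly or asymptotically, when the field is observed on a grid.

Attempts to match isotropic fields with lattice Markov models go back to Whittle (1954) and Besag (1981). Rue and Tjelmeland (2002) found numerically that small stencils fit many isotropic covariances closely, and Lindgren et al.\ (2011) derived stencils for the Mat\'ern model from a stochastic partial differential equation (SPDE). Guinness (2022) then showed that the SPDE stencils do not converge to the true inverse when $(d,\nu)=(1,3/2)$ or $(2,1)$, although they do for the exponential covariance on the line. His simulations show a bias in the estimated microergodic parameter that persists at double resolution. He left open what happens for gridbox averages, irregular locations and prediction.

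Those results leave room for a remedy. One could choose better coefficients, use long-range entries as the approximation of Vecchia (1988) can, add latent variables, or replace the Mat\'ern by a more convenient isotropic model. We show that when $d\ge2$, none of these makes the error per site vanish while the number of nonzeros per site stays bounded. The main result, Theorem \ref{main}, is uniform over sparsity patterns, covariances and grid spacings. For latent models we need a condition on the graph that ordinary finite element meshes satisfy.

Most earlier theory gives upper bounds. For elliptic models of integer order with boundary conditioning, Sch\"afer et al.\ (2021) and Kang et al.\ (2024) show that Vecchia's approximation with order $\log^d n$ neighbors is asymptotically exact. This reflects the screening effect studied by Stein (2002). The negative results known to us concern particular constructions or covariances. Besides Guinness (2022), they include Stein (2014) on low rank approximations, and Lakshmanan and Derin (1993) on the loss of the Markov property under subsampling. On the line, Chen et al.\ (2022) show that Mat\'ern covariances admit compactly supported combinations of translates, called kernel packets, exactly when $\nu$ is a half-integer.

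Our argument starts from the fact that an isotropic covariance agrees at lags such as $(5,0)$ and $(3,4)$. Its spectral density must therefore give the same result when aliased to certain pairs of congruent sublattices. We show that a rational function with this property has no poles, real or complex. A lower bound for sparse exponential sums on spheres then turns this exact statement into a uniform one.

Section \ref{background} sets up notation, and Section \ref{results} states the theorems. Section \ref{implications} gives their statistical consequences, and Section \ref{discussion} discusses their limits. The appendices contain general facts about sparse models and all proofs.

\section{Background}\label{background}

Throughout, $d\ge 2$, and distance is measured in units of the grid spacing. Observing $K$ with spacing $\Delta$ is the same as observing $K_\Delta[x]=K[\Delta x]$ on $\Z^d$, and $K_\Delta$ is again of the form \eqref{iso}.

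Following Guinness (2022), square brackets denote a function of location and round brackets its Fourier transform. A \emph{filter} is a finitely supported real function $p$, on $\Z^d$ unless stated otherwise. For a mean-zero Gaussian field $X$, write
\[
p\cdot X=\sum_h p[h]X[h],\qquad p(\omega)=\sum_h p[h]e^{-i2\pi\omega\cdot h},\qquad \|p\|^2=\sum_h p[h]^2 .
\]
Let $\T^d=\R^d/\Z^d$. Let $\pi_t$ be the image on $\T^d$ of the uniform distribution on the sphere of radius $t$, and let $\pi_\infty$ be Lebesgue measure. The aliased spectral measure of \eqref{iso} is $F=\int\pi_t\,\mu(dt)$, and
\[
\Cov(p\cdot X,\,b\cdot X)=\int_{\T^d}\overline{p(\omega)}\,b(\omega)\,F(d\omega).
\]

Let $\Sigma$ be the true covariance matrix of $n$ observations, and let $\St$ be a positive definite approximation. With $\lambda_1,\dots,\lambda_n$ the eigenvalues of $\St^{-1}\Sigma$, define the error
\[
\Err(\St,\Sigma)=\frac1n\sum_{j=1}^n|\lambda_j-1| .
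\]
For stationary periodic models, the $\lambda_j$ are the ratios of the true to the approximate spectral density. Thus $\Err$ extends the comparison of spectra to nonstationary approximations.

Fix an integer $k\ge1$. We call the approximation \emph{$k$-sparse} if $\St^{-1}$ has at most $kn$ nonzero entries. Examples are the SPDE stencils and Vecchia's approximation with any ordering and any conditioning sets of size at most $m$, for which $k=(m+1)^2$.

A \emph{latent Markov model} has $\St=HP^{-1}H^T$, where $P$ is the precision matrix of a latent vector of any length. Its graph has the sites and the latent variables as vertices, with an edge for each nonzero entry of $H$ and each nonzero off-diagonal pair of $P$. We call the approximation \emph{$k$-dissectible} if deleting at most $n/4$ edges leaves components with at most $k$ sites each.

This condition is easy to check. Suppose the latent variables can be placed in $\R^d$ so that the edges have total $\ell^1$ length at most $Cn$. A randomly shifted partition into cubes of side $4C$ cuts at most $n/4$ edges on average, so the model is $k$-dissectible with $k$ depending only on $C$ and $d$. This covers SPDE approximations on quasi-uniform meshes with $O(n)$ nodes and width comparable to the grid spacing. It allows any fixed refinement and element degree, rational approximations of fixed order (Bolin and Kirchner, 2020), and an added nugget.

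\section{Isotropic Covariances and Sparse Approximations}\label{results}

\subsection{Exact Inverses}

The first theorem concerns a single infinite grid.

\begin{theorem}\label{exact}
Let $K$ be a covariance on $\Z^d$ such that $K[h]$ depends only on $\|h\|$.
\begin{enumerate}
\item[(a)] If $K$ has a spectral density that is a ratio of trigonometric polynomials, then $K$ has finite support.
\item[(b)] If $K$ has a finitely supported convolution inverse, then $K[h]=0$ for all $h\neq0$.
\end{enumerate}
\end{theorem}

Thus no stationary conditional autoregression of finite order is exactly isotropic, other than white noise. The reason is arithmetic, and the statement fails when the grid is stretched.

\begin{proposition}\label{stretch}
For all small $\beta>0$ there is a continuous isotropic covariance on $\R^2$ with $K[(h_1,2^{1/4}h_2)]=\beta^{|h_1|+|h_2|}$ for all $h\in\Z^2$. On any rectangular block of this grid, its inverse has at most nine nonzero entries per row.
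\end{proposition}

\subsection{Sparse Precision Matrices}

Theorem \ref{exact} does not exclude errors that tend to zero as the covariance, the spacing and the sparsity pattern change with $n$. The main theorem does.

\begin{theorem}\label{main}
For every $d\ge2$, $k\ge1$ and $\rho>0$ there are $c>0$ and $N_0$ with the following property. Let $K$ be any covariance \eqref{iso} whose correlation at distance one is at least $\rho$ in absolute value. Let $\Sigma$ be its covariance matrix on $\{0,\dots,N\}^d$, where $N\ge N_0$. Then every $k$-sparse approximation satisfies
\[
\Err(\St,\Sigma)\ge c .
\]
\end{theorem}

A continuous covariance has lag-one correlation above $1/2$ on all fine grids. So one constant, depending only on $d$ and $k$, bounds the limiting error as $\Delta\to0$ for every continuous isotropic model. No smoothness or decay is assumed. None of the hypotheses can be dropped: the exponential covariance on the line, the separable exponential covariance and white noise all have sparse inverses.

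\subsection{Latent Markov Models}

When the mesh is finer than the data grid, $\St^{-1}$ is usually dense, and Theorem \ref{main} does not apply. The next theorem covers this case.

\begin{theorem}\label{latent}
Fix $k$ and a covariance $K$ of the form \eqref{iso}. Let $\Sigma$ be the covariance matrix of $K_\Delta$ on $\{0,\dots,N\}^d$.
\begin{enumerate}
\item[(a)] Fix $\Delta$, and suppose there is no finite subset of $\Z^d$ outside which $K_\Delta$ is constant. Then there are $c>0$ and $N_0$ such that $\Err(\St,\Sigma)\ge c$ for all $N\ge N_0$ and all $k$-dissectible approximations.
\item[(b)] Let $T(t)=\mu([t,\infty])$, and suppose that $T(\Lambda t)\le T(t)/2$ for some $\Lambda>1$ and all large $t$. Then the same conclusion holds for all small $\Delta$, with $c$ and $N_0$ independent of $\Delta$.
\end{enumerate}
\end{theorem}

The condition in (b) holds whenever $T(t)$ has the exact order of a negative power of $t$, as it does for every Mat\'ern covariance. It also holds for the squared exponential. Hence no fixed refinement of the mesh, with any choice of coefficients, is asymptotically exact.

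\subsection{Irregular Locations and Gridbox Averages}

By Proposition \ref{stretch}, Theorem \ref{main} cannot hold for all well-spaced designs. For the Mat\'ern model, however, the grid is not needed. Call a set of sites in $[0,N]^d$ \emph{$\kappa$-regular} if distinct sites are at distance at least $1$ and every point of the cube is within $\kappa$ of a site. Let $w$ be a compactly supported probability measure on $\R^d$. For a Mat\'ern field $Y$, observe
\begin{align}\label{average}
X[z]=\int Y[\Delta(z+x)]\,w(dx)
\end{align}
at each site $z$. A point mass gives point values, and the uniform distribution on the unit cube gives gridbox averages.

\begin{theorem}\label{irregular}
For every $d\ge2$, $k$, $\nu>0$, $\kappa$ and $w$ there are $c>0$, $\epsilon_0>0$ and $N_0$ with the following property. Let $\Sigma$ be the covariance matrix of \eqref{average} on a $\kappa$-regular set, with $N\ge N_0$ and $\alpha\Delta\le\epsilon_0$. Then $\Err(\St,\Sigma)\ge c$ for every approximation that is $k$-sparse or $k$-dissectible.
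\end{theorem}

Neither averaging nor irregular sampling therefore restores asymptotic exactness, whether or not $\nu+d/2$ is an integer.

\section{Implications for Estimation and Prediction}\label{implications}

\begin{corollary}\label{cor}
In the setting of Theorem \ref{main}, \ref{latent} or \ref{irregular}, with $c\le1$ the constant there, the following hold.
\begin{enumerate}
\item[(a)] $\mathrm{KL}\{N(0,\Sigma)\,\|\,N(0,\St)\}\ge n\{c-\log(1+c)\}/2$.
\item[(b)] If $X\sim N(0,\sigma^2\Sigma)$, then for every constant $\beta>0$,
\[
E\big(\beta X^T\St^{-1}X-\sigma^2\big)^2\ge(1+c^2)\frac{2\sigma^4}{n+4}.
\]
\item[(c)] In the $k$-sparse cases, at a quarter of the sites or more, the leave-one-out predictor computed from $\St$ has mean squared error at least $(1-\gamma)^{-1}$ times the optimal one. Here $\gamma>0$ depends on the same quantities as $c$.
\end{enumerate}
\end{corollary}

The approximate maximum likelihood estimator of $\sigma^2$ has $\beta=1/n$, and other values of $\beta$ give its multiplicative bias corrections. The exact estimator has mean squared error $2\sigma^4/n$, so (b) is a loss of efficiency that does not vanish with $n$. For the Mat\'ern model, it applies to the microergodic parameter $\sigma^2\alpha^{2\nu}$ (Zhang, 2004) with $\alpha$ fixed at its true value.

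\section{Discussion}\label{discussion}

The failure of the SPDE stencil to converge to the true inverse is shared by every sparse precision matrix and every isotropic model with nontrivial lag-one correlation. On square grids in two or more dimensions, asymptotic exactness requires an unbounded number of nonzeros per site.

Our constants come from compactness arguments. They are not explicit and may be very small, so the results are consistent with the good performance of Vecchia's approximation in practice. We do not determine how fast the number of nonzeros must grow. Theorem \ref{main} and Theorem \ref{latent}(a) allow a nugget in the true model, but Theorem \ref{latent}(b) and Theorem \ref{irregular} do not. Latent graphs without small cuts are also outside our scope.

\appendix

\section{Extended Background}\label{extended}

This appendix reduces lower bounds on $\Err$ to local statements about prediction. Variances are computed under $\Sigma$ unless stated otherwise.

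\begin{lemma}[Comparison]\label{compare}
Let $Y_1,\dots,Y_r$ be nonzero linear forms in the observations, and let $\Hs$ be a linear space of such forms. Suppose that under $\St$ the $Y_i$ are uncorrelated with each other and with $\Hs$. If $\Var(Y_i\mid\Hs)\le(1-\gamma)\Var(Y_i)$ for all $i$, where $0<\gamma<1$, then $\Err(\St,\Sigma)\ge\gamma r/n$.
\end{lemma}

\begin{proof}
Identify forms with coefficient vectors, and change coordinates so that $\St=I$. Then $\Sigma$ has eigenvalues $\lambda_j$. Put $t_\pm=\sum_j(\lambda_j-1)_\pm$. Every orthogonal projection $\Pi$ of rank $r$ satisfies $r-t_-\le\tr(\Pi\Sigma)\le r+t_+$. Scale the $Y_i$ to be orthonormal, so that $\sum_i\Var(Y_i)\le r+t_+$.

Let $Z_i\in\Hs$ be a best predictor of $Y_i$, and let $B$ have columns $Y_i-Z_i$. The $Y_i$ are orthogonal to $\Hs$, so $B^TB\succeq I$. Therefore
\[
\sum_i\Var(Y_i\mid\Hs)=\tr(B^T\Sigma B)\ge\tr\{B(B^TB)^{-1}B^T\Sigma\}\ge r-t_- .
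\]
Thus $r-t_-\le(1-\gamma)(r+t_+)$, which gives $t_++t_-\ge\gamma r$.
\end{proof}

The next lemma finds discrete analogues of kernel packets in any dissectible model.

\begin{lemma}\label{packets}
If $\St$ is $k$-dissectible, there are at least $n/(2k)$ disjoint sets $S$ of at most $k$ sites, each with a vector $p\ne0$ such that $p$ and $\St p$ vanish outside $S$.
\end{lemma}

\begin{proof}
For a component left by the deletion, let $S$ be its sites, $W$ its latent variables, and $e$ the number of original edges leaving it. The numbers $|S|-e$ are at most $k$ and sum to at least $n/2$. So at least $n/(2k)$ of them are positive.

For such a component, seek $p$ supported on $S$ and $y$ supported on $W$ with $H^Tp=Py$ and with $Hy=0$ outside $S$. There is one equation for each vertex not in $S$. It holds automatically unless the vertex lies in $W$ or is adjacent to the component. This leaves at most $|W|+e$ equations in $|W|+|S|$ unknowns, so a nonzero solution exists. Since $P$ is invertible, $p\neq0$ and $\St p=Hy$.
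\end{proof}

Fix a radius $R$. A site is \emph{interior} if the ball of radius $R$ about it lies in $[0,N]^d$. Let $\Nb(S)$ be the set of sites outside $S$ within distance $R$ of $S$. Conditioning on a set of sites means conditioning on the observations there. Consider two properties.
\begin{enumerate}
\item[(P1)] For every interior site $z$ and every set $S$ of fewer than $2k$ other sites,
\[
\Var\{X[z]\mid S\cup\Nb(z)\}\le(1-\gamma)\Var\{X[z]\mid S\}.
\]
\item[(P2)] For every set $S$ of at most $k$ interior sites and every filter $p$ supported on $S$,
\[
\Var\{p\cdot X\mid\Nb(S)\}\le(1-\gamma)\Var(p\cdot X).
\]
\end{enumerate}

\begin{lemma}[Local to Global]\label{global}
Suppose that at most $n/(4k)$ sites are not interior, and that no ball of radius $R$ contains more than $V$ sites. Then (P1) implies $\Err\ge\gamma/(8k+4V)$ for $k$-sparse approximations, and (P2) implies $\Err\ge\gamma/(4k^2V)$ for $k$-dissectible ones.
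\end{lemma}

\begin{proof}
Suppose $Q=\St^{-1}$ has at most $kn$ nonzero entries. At least $n/4$ interior sites have at most $2k$ nonzeros in their row. Among them, choose greedily a set $I$ of at least $n/(8k+4V)$ sites such that $Q_{yz}=0$ and $\|y-z\|>R$ for distinct $y,z\in I$. For $z\in I$, put $Y_z=(QX)_z$ and $S_z=\{y\ne z:Q_{yz}\ne0\}$. Let $\Hs$ be spanned by the observations outside $I$. Under $\St$, the $Y_z$ are uncorrelated with each other and with $\Hs$. By (P1),
\[
\Var(Y_z\mid\Hs)=Q_{zz}^2\Var(X[z]\mid\Hs)\le(1-\gamma)Q_{zz}^2\Var(X[z]\mid S_z)\le(1-\gamma)\Var(Y_z).
\]
Lemma \ref{compare} gives the first claim.

For the second, at least $n/(4k)$ of the sets in Lemma \ref{packets} consist of interior sites. Each is within distance $R$ of fewer than $kV$ others, so we can select at least $n/(4k^2V)$ of them at mutual distances above $R$. Apply Lemma \ref{compare} to their forms $p\cdot X$, with $\Hs$ spanned by the observations outside the selected sets.
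\end{proof}

For grids and $\kappa$-regular sets, the counting hypotheses hold when $N$ is large, with $V$ depending only on $R$ and $d$. It remains to prove (P1) and (P2) with suitable $\gamma$ and $R$.

\section{Proofs for Isotropic Models}\label{proofs}

\subsection{Rational Spectra}

The first lemma combines the subsampling formula for spectra with Ostrowski's classical observation that Newton polytopes add under multiplication. It is stated for limits of spectral measures, which may have infinite mass near the origin.

\begin{lemma}[Rigidity]\label{rigid}
Let $G$ be a vague limit on $\T^d\setminus\{0\}$ of spectral measures of covariances on $\Z^d$ that depend only on $\|h\|$. Suppose that $a(\omega)G(d\omega)=b(\omega)d\omega$ there, for trigonometric polynomials $a\ne0$ and $b$. Then $f=b/a$ is a trigonometric polynomial.
\end{lemma}

\begin{proof}
\emph{Step 1: a symmetry.} For nonzero $v\in\Z^d$, put $q=\|v\|^2$ and $Ux=x-2(v\cdot x)v/q$. The reflection $U$ preserves the lattices
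\[
\Gamma_0=\{h\in\Z^d: q\text{ divides }v\cdot h\},\qquad \Gamma=\Z^d+\Z v/q .
\]
Regard the spectral measure $F$ of a covariance $K$ as a periodic measure on $\R^d$. In the sense of distributions,
\[
\sum_{j=0}^{q-1}F(\,\cdot+jv/q)=q\sum_{h\in\Gamma_0}K[h]e^{-i2\pi\omega\cdot h}.
\]
If $K$ is radial, the right side is invariant under $U$. The invariance passes to vague limits on $\R^d\setminus\Gamma$, and then to absolutely continuous parts. Hence
\begin{align}\label{symmetry}
g(\omega)=\sum_{j=0}^{q-1}f(\omega+jv/q)\quad\text{satisfies}\quad g(U\omega)=g(\omega).
\end{align}

\emph{Step 2: the choice of $v$.} Complex trigonometric polynomials form a Laurent polynomial ring. It has unique factorization, and its units are the monomials. Write $f=b/a$ in lowest terms, and suppose that $a$ is not a unit. Let $a_1,\dots,a_r$ be its irreducible factors. Let $A$ be its Newton polytope, the convex hull of $\{h:a[h]\ne0\}$, and let $\mathcal V$ be the set of nonzero integer points in $2(A-A)$. Since Newton polytopes add, $\mathcal V$ contains the difference of any two distinct exponents of any one $a_i$.

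Consider the finitely many numbers $c_1c_2/(c_3c_4)$, where $c_1,\dots,c_4$ are nonzero coefficients of the factors. Let $E$ be the product of the orders of the roots of unity among them. We claim that $v$ can be chosen so that
\begin{align}\label{coprime}
q>1,\qquad\gcd(q,E)=1,\qquad\gcd(q,v\cdot h)=1\quad\text{for all }h\in\mathcal V .
\end{align}
Since $d\ge2$, there is $u\in\Z^d$, not parallel to the first unit vector $e_1$, with $u\cdot h\ne0$ on $\mathcal V$. The integers $r_h=\|(u\cdot h)e_1-h_1u\|^2$ are then positive. Put $M=2E\prod_{h\in\mathcal V}r_h$ and $v=e_1+Mu$. Then $q>1$ and $q\equiv1\pmod M$. Also $r_h=\|(u\cdot h)v-(v\cdot h)u\|^2$. A prime dividing both $q$ and $v\cdot h$ would thus divide $r_h$, and hence $M$, which is impossible. This proves \eqref{coprime}. It follows that $v\cdot h\ne0$ on $\mathcal V$ and that the coordinates of $v$ have no common factor.

\emph{Step 3: poles do not cancel.} Suppose that $a_i(\omega+jv/q)$ is a unit times $a_l(\omega)$. Comparing the ratio of two coefficients shows that, for some $h\in\mathcal V$, the root of unity $e^{i2\pi jv\cdot h/q}$ has order dividing $E$. Its order also divides $q$. By \eqref{coprime}, it equals $1$, and $q$ divides $j$. So the $q$ denominators in \eqref{symmetry} are pairwise coprime. The reduced denominator of $g$ is therefore their product, which has Newton polytope $qA$.

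\emph{Step 4: a contradiction.} Enlarge the ring by allowing exponents in $\Gamma$. The new ring is again a Laurent polynomial ring. It is a free module over the old one, so the fraction for $g$ stays reduced. The substitution $\omega\mapsto U\omega$ is an automorphism of the new ring that fixes $g$. It must therefore multiply the denominator by a unit, so $UA$ is a translate of $A$.

Hence $U$ permutes the vertices of $A-A$, which lie in $\mathcal V$. For such a vertex $h$, the vector $h'=h-Uh=2(v\cdot h)v/q$ is nonzero and lies in $\mathcal V$. It is an integer vector parallel to $v$, so it is an integer multiple of $v$. Then $q$ divides $v\cdot h'$, contradicting \eqref{coprime}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
Part (a) is Lemma \ref{rigid} for a constant sequence. In (b), the inverse $p$ satisfies $p(\omega)F(d\omega)=d\omega$. By the lemma, $p(\omega)$ is a monomial. It is constant because $F$ is nonnegative.
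\end{proof}

\begin{proof}[Proof of Proposition \ref{stretch}]
For $h_1,h_2\ge0$, the squared distances $r_h=h_1^2+\sqrt2h_2^2$ are distinct. Multiplying by the algebraic conjugate gives $|r_h-r_{h'}|\ge1/(r_h+r_{h'})$ for $h\neq h'$. So for $h\ne0$, every other value is at least $1/(3r_h)$ from $r_h$. Take a smooth $\eta$ supported in $(-1/3,1/3)$ with $\eta(0)=1$, and put
\[
K_1[x]=\sum_{h_1,h_2\ge0,\ h\ne0}\beta^{h_1+h_2}\,\eta\{r_h(\|x\|^2-r_h)\}.
\]
This radial function vanishes at $0$ and has the required values at all other grid points. Each Schwartz seminorm of the $h$th bump grows polynomially in $h$. Hence $|K_1(\omega)|\le C\beta(1+\|\omega\|)^{-3}$ for $\beta\le1/2$.

Let $K_0$ be the product of $e^{-\|x\|}$ and a smooth isotropic correlation function supported in the open unit disc. Its spectral density is the convolution of $2\pi(1+4\pi^2\|\omega\|^2)^{-3/2}$ with a probability density, so it is at least $c(1+\|\omega\|)^{-3}$. Thus $K=K_0+K_1$ is a covariance for small $\beta$. Its inverse on a block is a Kronecker product of two tridiagonal matrices.
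\end{proof}

\subsection{Compactness}

The next bound does not depend on how far apart the points of the filter are. This is what allows arbitrary sparsity patterns. The first step uses Wronskians, a classical tool for exponential sums.

\begin{lemma}[Sums on Spheres]\label{sphere}
For each $k$ there are $c>0$ and an integer $L\ge1$, depending only on $k$ and $d$, with the following property. If $p$ is supported on at most $k$ points of $\R^d$ at mutual distances at least $1$, then for all $t\in[0,\infty]$,
\[
\sum_{x,y}p[x]p[y]\,\Omega(t\|x-y\|)\ge c\min(t,1)^L\|p\|^2 .
\]
\end{lemma}

\begin{proof}
The cases $t=0$ and $t=\infty$ are immediate. Otherwise, multiply the points by $t$. This gives points $x_j$ at mutual distances at least $\delta=\min(t,1)$, with coefficients $p_j$.

\emph{Step 1: one cluster.} We show that any $r\le k$ of these points, with diameter at most $D$ for some $D\ge1$, satisfy
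\begin{align}\label{cluster}
\sum_{j,l\le r}p_jp_l\,\Omega(\|x_j-x_l\|)\ge c_1(\delta/D)^{k^2}\sum_{j\le r} p_j^2 .
\end{align}
Translate so that $\|x_j\|\le D$. For a uniformly random orthonormal pair $u,u'$, put
\[
E_j(\theta)=\exp\{i2\pi x_j\cdot(u\cos\theta+u'\sin\theta)\},\qquad\phi=\sum_{j\le r} p_jE_j .
\]
The left side of \eqref{cluster} is the expectation of $(2\pi)^{-1}\int_0^{2\pi}|\phi|^2d\theta$.

With $z_j=\pi(-x_j\cdot u+ix_j\cdot u')$, we have $E_j'=(z_je^{i\theta}-\bar z_je^{-i\theta})E_j$. By induction, $E_j^{(l)}=w_{lj}E_j$, where $w_{lj}$ is a trigonometric polynomial of degree at most $l$. Its coefficients are $O(D^l)$, and the coefficient of $e^{il\theta}$ is $z_j^l$. Let $W=\det(w_{lj})$, over $0\le l<r$ and $1\le j\le r$, and let $B=r(r-1)/2$. The coefficient of $e^{iB\theta}$ in $W$ is the Vandermonde determinant $W_0=\prod_{j<l}(z_l-z_j)$.

By Cramer's rule,
\[
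p_jW=\sum_{l<r}C_{lj}E_j^{-1}\phi^{(l)},
\]
where the cofactor $C_{lj}$ has degree at most $B$ and coefficients $O(D^{B-l})$. Multiply by $e^{-iB\theta}$ and integrate the $l$th term by parts $l$ times. Each derivative costs at most a factor $O(D)$, so
\[
p_j^2|W_0|^2\le CD^{2B}\int_0^{2\pi}|\phi|^2d\theta .
\]
The expectation of $\log|z_l-z_j|$ is $\log\|x_l-x_j\|$ plus a finite constant. By Jensen's inequality, the expectation of $|W_0|^2$ is at least $c\delta^{2B}$. Since $2B\le k^2$, \eqref{cluster} follows.

\emph{Step 2: separating clusters.} For $d\ge2$ we have the standard Bessel bound $|\Omega(s)|\le C_0s^{-1/2}$. Put $D_0=1$ and $D_{l+1}=C_1(kD_l/\delta)^{2k^2}$, where $C_1\ge1$ and $kC_0C_1^{-1/2}\le c_1/2$. At level $l$, join points at distance at most $D_l$. The number of components is nonincreasing in $l$, so the components at levels $l$ and $l+1$ coincide for some $l<k$.

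These components have diameters at most $kD_l$ and mutual distances above $D_{l+1}$. Apply \eqref{cluster} within each of them. The remaining terms total at most $kC_0D_{l+1}^{-1/2}\|p\|^2$ in absolute value. The full sum is therefore at least $(c_1/2)\{\delta/(kD_l)\}^{k^2}\|p\|^2$. Finally, $D_l$ is bounded by a constant times a fixed power of $1/\delta$.
\end{proof}

From here on, $L$ is the exponent in Lemma \ref{sphere} for $2k$ points, and $\|K\|_*=\int\min(t,1)^L\mu(dt)$. Call a filter $\chi$ \emph{flat} if $\chi(\omega)=O(\|\omega\|^{L+1})$ at the origin. For $p$ with at most $2k$ nonzero coefficients and for flat $\chi$,
\begin{align}\label{twobounds}
\Var(p\cdot X)\ge c\|p\|^2\|K\|_*,\qquad\Var(\chi\cdot X)\le C_\chi\|K\|_* .
\end{align}
Let $\psi(\omega)=d^{-1}\sum_j\sin^2(\pi\omega_j)$. The filter with transform $\psi^{L+1}$ and all its shifts are flat. Since $\psi>0$ off the origin, integrals of flat filters, when finite, determine a measure on $\T^d\setminus\{0\}$.

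\begin{lemma}[Limits]\label{limits}
Let $K_m$ be covariances \eqref{iso} with $\|K_m\|_*$ bounded. Along a subsequence, their aliased spectral measures $F_m$ converge vaguely on $\T^d\setminus\{0\}$ to a measure $G$. For every flat $\chi$ and all filters $a_m$ with bounded $\ell^1$ norms,
\[
\int a_m\chi\,dF_m-\int a_m\chi\,dG\to0 .
\]
If also $a_m[h]\to a[h]$ for every $h$, both integrals tend to $\int a\chi\,dG$.
\end{lemma}

\begin{proof}
Let $0<\delta<1/2$. Since $\int|\chi|\,d\pi_t\le C\min(t,1)^{L+1}$, the radii $t<\delta$ contribute at most $C\delta$ to the mass of $|\chi|F_m$. The radii $t\ge\delta$ have $\mu_m$-mass at most $C\delta^{-L}$, and only they place mass at distance $\delta$ or more from the origin. So a vaguely convergent subsequence exists.

The ball of radius $\delta$ about the origin has $|\chi|F_m$-mass at most $C\delta+C\delta^{-L}\delta^{L+1}$. Hence $\chi G$ is finite, and each Fourier coefficient of $\chi F_m$ converges to that of $\chi G$. For $h$ outside the support of $\chi$, the $h$th coefficient of $\chi F_m$ is bounded by
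\[
C\delta+C\delta^{-L}\sum_g|\chi[g]|\,(\delta\|h-g\|)^{-1/2}.
\]
As $\delta$ is arbitrary, the coefficients tend to zero as $\|h\|\to\infty$, uniformly in $m$. They therefore converge uniformly in $h$, to a sequence that vanishes at infinity. Both claims follow.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

By Lemma \ref{global}, it suffices to prove (P1) on $\Z^d$ at $z=0$, with $\gamma$ and $R$ depending only on $d$, $k$ and $\rho$. Suppose that for each $m$ it fails with $\gamma=1/m$ and $R=m$, for some covariance $K_m$ and set $S_m$.

Let $Y_m=p_m\cdot X$ be the error in the best prediction of $X[0]$ from $S_m$. Then $p_m[0]=1$, and $p_m$ has at most $2k$ nonzero coefficients. Failure of (P1) forces $\Var(Y_m)>0$, and we scale $K_m$ so that $\Var(Y_m)=1$. Let $\Hs_m$ be spanned by the observations on $S_m\cup\Nb(0)$. Then
\begin{align}\label{fail}
\Var(Y_m\mid\Hs_m)=\Var(X[0]\mid\Hs_m)>1-1/m .
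\end{align}

\emph{Step 1: bounds.} By \eqref{twobounds}, $\|K_m\|_*\le C/\|p_m\|^2\le C$. Pass to the subsequence in Lemma \ref{limits}. Fix a flat $\chi$. For large $m$, the form $\chi\cdot X-\chi[0]Y_m$ lies in $\Hs_m$, and its variance is bounded. By \eqref{fail}, its covariance with $Y_m$ tends to zero. That is,
\begin{align}\label{orth}
\Cov(Y_m,\chi\cdot X)=\int\bar p_m\chi\,dF_m\to\chi[0]=\int\chi\,d\omega .
\end{align}
Take $\chi=\psi^{L+1}$, for which $\chi[0]>0$. The Cauchy--Schwarz inequality and \eqref{twobounds} give $\chi[0]^2+o(1)\le C/\|p_m\|^2$, so $\|p_m\|$ is bounded. Along a further subsequence, $p_m$ converges pointwise to a filter $p$ with $p[0]=1$.

\emph{Step 2: the limit is white noise.} Lemma \ref{limits} and \eqref{orth} give $\bar p\,G=d\omega$ on $\T^d\setminus\{0\}$. By Lemma \ref{rigid}, $\bar p$ is a monomial. Hence $p(\omega)=1$, and $G$ is Lebesgue measure.

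\emph{Step 3: distant coefficients vanish.} Let $\chi$ be flat with $0\le\chi(\omega)\le1$. By Lemma \ref{limits} and the bound $|p_m(\omega)|^2\le2k\|p_m\|^2$,
\[
1\ge\int|p_m|^2\chi\,dF_m=\int|p_m|^2\chi\,d\omega+o(1)\ge\|p_m\|^2\Big\{1-2k\int(1-\chi)\,d\omega\Big\}+o(1).
\]
Taking $\chi=\{1-(1-\psi)^j\}^{L+1}$ with $j$ large makes the last integral arbitrarily small. Thus $\|p_m\|\to1$. By sparsity, $\sum_{h\ne0}|p_m[h]|\to0$.

It follows that $\Var(Y_m-X[0])=o(K_m[0])$, so $K_m[0]\to1$. But $\Hs_m$ contains $X[e_1]$, and hence $\Var(X[0]\mid\Hs_m)\le(1-\rho^2)K_m[0]$. This contradicts \eqref{fail}. \qed

\subsection{Proof of Theorem \ref{latent}}

By Lemma \ref{global}, it suffices to prove (P2). Suppose that for each $m$ it fails with $\gamma=1/m$ and $R=m$, for a spacing $\Delta_m$ and a filter $p_m$ on a set $S_m$. In (a) we have $\Delta_m=\Delta$, and in (b) we take $\Delta_m\le1/m$. Normalize so that $\|p_m\|=1$. Let $v_m>0$ be the variance of $p_m\cdot X$, and put $K_m=K_{\Delta_m}/v_m$. By \eqref{twobounds}, Lemma \ref{limits} applies and gives a limit $G$.

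Let $a_m(\omega)=|p_m(\omega)|^2$, and let $b_m[h]$ be the correlation between $p_m\cdot X$ and its translate by $h$. Both sequences of coefficients are bounded by $1$ and equal $1$ at $h=0$. Pass to pointwise limits $a$ and $b$. Each $a_m$ has at most $k^2$ nonzero coefficients, and so does $a$.

If $\|h\|\le m$ and $h\notin S_m-S_m$, the translate is supported on $\Nb(S_m)$, so $|b_m[h]|\le m^{-1/2}$. Therefore $b$ also has at most $k^2$ nonzero coefficients. For flat $\chi$, we have $\int a_m\chi\,dF_m=\sum_h\chi[h]b_m[h]$. Letting $m\to\infty$ gives $aG=b\,d\omega$ on $\T^d\setminus\{0\}$. In particular $G\ne0$. By Lemma \ref{rigid}, there is a trigonometric polynomial $f$ such that
\begin{align}\label{polyG}
G=f\,d\omega\quad\text{outside }Z_a=\{0\}\cup\{\omega:a(\omega)=0\}.
\end{align}
By Lemma \ref{sphere}, $a$ does not vanish identically on any sphere of positive radius about the origin. Since $a$ is analytic and these spheres are connected, $\pi_t(Z_a)=0$ for all $t\in(0,\infty]$.

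\emph{Part (a).} Here $K$ is not constant, so $v_m$ is bounded below by \eqref{twobounds}. It is bounded above by $kK[0]$. Off the origin, $G$ is therefore a positive multiple of the aliased spectral measure of $K_\Delta$. By \eqref{polyG}, that measure is an atom at $0$ plus a trigonometric polynomial density. So $K_\Delta$ is constant outside a finite subset of $\Z^d$, contrary to the hypothesis.

\emph{Part (b).} Let $\mu_m$ be the measure in \eqref{iso} for $K_m$, with tail $T_m(t)=T(t/\Delta_m)/v_m$. Since $G\ne0$, there are $\delta\in(0,1/2)$ and $\eta>0$ with $T_m(\delta)\ge\eta$ for large $m$. For each $j$, the tail condition gives
\[
\mu_m([\delta\Lambda^{-j},\delta])\ge(2^j-1)\eta\quad\text{for large }m .
\]
A vague subsequential limit $\mu_\infty$ of $\mu_m$ on $(0,1/2)$ thus has infinite mass. Testing against nonnegative continuous functions shows that $G\ge\int\pi_t\,\mu_\infty(dt)$. So $G$ has infinite mass outside $Z_a$, contradicting \eqref{polyG}. \qed

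\subsection{Proof of Theorem \ref{irregular}}

Put $s=\nu+d/2$ and $\epsilon=\alpha\Delta\le1$. After rescaling the variance, filters on the sites satisfy
\begin{align}\label{matcov}
\Cov(p\cdot X,b\cdot X)=\int_{\R^d}\overline{p(\omega)}\,b(\omega)\,|w(\omega)|^2(\epsilon^2+4\pi^2\|\omega\|^2)^{-s}d\omega ,
\end{align}
where $w(\omega)$ is the Fourier transform of $w$. We prove (P1) and (P2) for small $\epsilon$; Lemma \ref{global} then gives the theorem.

\emph{Step 1: uniform bounds.} Near the origin $|w(\omega)|\ge1/2$. Polar coordinates and Lemma \ref{sphere} therefore give $\Var(p\cdot X)\ge c\|p\|^2$ for filters on at most $2k$ sites.

Fix an integer $J\ge2s$. Call a filter a \emph{contrast} if it annihilates polynomials of degree at most $J$. A contrast with bounded $\ell^1$ norm and bounded diameter satisfies $|b(\omega)|\le C\min(\|\omega\|,1)^{2s}$. Its variance is then bounded uniformly in $\epsilon$.

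Take a fixed set of nodes on which interpolation by polynomials of degree at most $J$ is uniquely solvable. After a large dilation, the interpolation matrix remains uniformly invertible when each node moves by at most $\kappa$. A ball of some fixed radius $R_0$ contains $2k+1$ well-separated copies of this configuration. If the ball lies in the cube, the nodes can be moved to sites, and one copy avoids any given $2k$ sites. On that copy, any prescribed moments up to degree $J$ about the center are matched by a filter of proportionally bounded norm. In particular, an observation at the center can be predicted from that copy with bounded error variance.

\emph{Step 2: a limiting filter.} Suppose that one of the two properties fails for infinitely many $m$, with $\gamma=1/m$, $R=m$ and $\epsilon_m\le1/m$. For (P1), let $Y_m=p_m\cdot X$ be the error in predicting $X[z]$ from $S$, and put $S_m=S\cup\{z\}$. For (P2), put $S_m=S$, and scale the failing form $Y_m=p_m\cdot X$ so that its largest coefficient in absolute value is $p_m[z]=1$. In both cases, translate $z$ to the origin.

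By Step 1, the left side of the failing inequality is bounded. Hence $\Var(Y_m)$ is bounded, and so is $\|p_m\|$. The failure also shows that $Y_m$ has correlation at most $m^{-1/2}$ in absolute value with any filter on sites outside $S_m$ within distance $m$ of the origin.

Pass to a subsequence along which the coefficients of $p_m$ converge, and each point of $S_m$ either converges or tends to infinity. The convergent points carry a limiting filter $p$ with $p[0]=1$. We may also assume that the sites outside $S_m$ converge locally to a set $\mathcal Z$. This set meets every closed ball of radius $R_0$ in $\R^d$.

Let $b$ be a contrast on $\mathcal Z$. Move its points to the approximating sites, and correct the resulting $o(1)$ moments as in Step 1. This gives contrasts $b_m$ outside $S_m$, with bounded norms and supports, such that $b_m(\omega)\to b(\omega)$. Thus $\Cov(Y_m,b_m\cdot X)\to0$. In \eqref{matcov}, the factor multiplying $\bar p_m$ converges in $L^1$ by dominated convergence. By the Riemann--Lebesgue lemma, the points tending to infinity contribute nothing. Therefore
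\begin{align}\label{limitorth}
\int\overline{p(\omega)}\,b(\omega)\,|w(\omega)|^2\|\omega\|^{-2s}d\omega=0 .
\end{align}

\emph{Step 3: expansion at infinity.} Let $\phi[x]=\|x\|^{2\nu}$, multiplied by $\log\|x\|$ if $\nu$ is an integer. Its generalized Fourier transform, of order at most $\lfloor\nu\rfloor+1$, is a nonzero multiple of $\|\omega\|^{-2s}$ (Wendland, 2005, Theorems 8.16 and 8.17). Let $\tau$ be the convolution of $p$, $w$ and the reflection of $w$, and put $u=\phi*\tau$. Then \eqref{limitorth} says that $\sum_zb[z]u[z]=0$ for every contrast on $\mathcal Z$. So $u$ agrees on $\mathcal Z$ with a polynomial $u_0$.

Define the homogeneous polynomials $H_j(\xi)=\int(-y\cdot\xi)^j\tau(dy)/j!$. Since $\tau$ has compact support, Taylor's theorem gives, for each $l$,
\[
u[x]=\sum_{j\le l}H_j(\partial)\phi[x]+O(\|x\|^{2\nu-l-1}\log\|x\|)\quad\text{as }\|x\|\to\infty .
\]
At $x=r\theta$ with $\|\theta\|=1$, the $j$th term is $r^{2\nu-j}\{f_j(\theta)+g_j(\theta)\log r\}$, with $f_j$ and $g_j$ continuous. So $u-u_0$ has an asymptotic expansion in the functions $r^\beta$ and $r^\beta\log r$, with coefficients continuous in $\theta$.

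The function $u-u_0$ vanishes on $\mathcal Z$, and $\mathcal Z$ contains sequences tending to infinity with any limiting direction. The expansion therefore cannot have a leading nonzero term. Hence each $H_j(\partial)\phi$ agrees off the origin with a polynomial, possibly zero.

As a distribution, $H_j(\partial)\phi$ is then a polynomial plus a distribution supported at $0$. Taking Fourier transforms, $H_j(\omega)\|\omega\|^{-2s}$ equals a polynomial for $\omega\ne0$. When $d\ge2$, the function $\|\omega\|^{2s}$ is rational only for integer $s$. So either $H_j=0$, or $s$ is an integer and $\|\omega\|^2$ divides $H_j$. In both cases, $H_j(\zeta)=0$ for $\zeta=v+iv'$ with $v,v'$ orthonormal. Summing over $j$, for all $t$,
\[
0=\int e^{-t\zeta\cdot y}\tau(dy)=\Big(\sum_zp[z]e^{-t\zeta\cdot z}\Big)\int e^{-t\zeta\cdot x}w(dx)\int e^{t\zeta\cdot x}w(dx).
\]
The last two factors are nonzero for small $t$. Choose $v$ so that the numbers $\zeta\cdot z$ are distinct on the support of $p$. Linear independence of exponentials gives $p=0$, contradicting $p[0]=1$. \qed

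\subsection{Proof of Corollary \ref{cor}}

For (a), the divergence is $\frac12\sum_j(\lambda_j-1-\log\lambda_j)$. Each term is at least $x-\log(1+x)$ at $x=|\lambda_j-1|$. This function is convex and increasing, so Jensen's inequality gives the bound.

For (b), both classes of approximations are closed under positive multiples. We may therefore assume that the $\lambda_j$ have mean $1$, and then $n^{-1}\sum_j\lambda_j^2\ge1+c^2$. Put $x=2(1+c^2)/n$ and $y=n\beta$. The mean squared error divided by $\sigma^4$ is
\[
2\beta^2\sum_j\lambda_j^2+(y-1)^2\ge xy^2+(y-1)^2\ge\frac{x}{1+x}\ge\frac{2(1+c^2)}{n+4}.
\]

For (c), at least $n/4$ interior sites have at most $2k$ nonzeros in their row of $\St^{-1}$. At such a site the predictor uses fewer than $2k$ other observations, so (P1) gives the claim. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt}
\item Besag, J. (1981). On a system of two-dimensional recurrence equations. \emph{J. R. Statist. Soc. B}, 43, 302--309.
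\item Bolin, D. and Kirchner, K. (2020). The rational SPDE approach for Gaussian random fields with general smoothness. \emph{J. Comput. Graph. Statist.}, 29, 274--285.
\item Chen, H., Ding, L. and Tuo, R. (2022). Kernel packet: an exact and scalable algorithm for Gaussian process regression with Mat\'ern correlations. \emph{J. Mach. Learn. Res.}, 23. arXiv:2203.03116.
\item Guinness, J. (2022). Inverses of Mat\'ern covariances on grids. \emph{Biometrika}, 109, 535--541. arXiv:1912.11914.
\item Kang, M., Sch\"afer, F., Guinness, J. and Katzfuss, M. (2024). Asymptotic properties of Vecchia approximation for Gaussian processes. arXiv:2401.15813.
\item Lakshmanan, S. and Derin, H. (1993). Gaussian Markov random fields at multiple resolutions. In \emph{Markov Random Fields: Theory and Application}. Academic Press.
\item Lindgren, F., Rue, H. and Lindstr\"om, J. (2011). An explicit link between Gaussian fields and Gaussian Markov random fields: the stochastic partial differential equation approach. \emph{J. R. Statist. Soc. B}, 73, 423--498.
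\item Rue, H. and Tjelmeland, H. (2002). Fitting Gaussian Markov random fields to Gaussian fields. \emph{Scand. J. Statist.}, 29, 31--49.
\item Sch\"afer, F., Katzfuss, M. and Owhadi, H. (2021). Sparse Cholesky factorization by Kullback--Leibler minimization. \emph{SIAM J. Sci. Comput.}, 43, A2019--A2046.
\item Schoenberg, I. J. (1938). Metric spaces and completely monotone functions. \emph{Ann. Math.}, 39, 811--841.
\item Stein, M. L. (2002). The screening effect in kriging. \emph{Ann. Statist.}, 30, 298--323.
\item Stein, M. L. (2014). Limitations on low rank approximations for covariance matrices of spatial data. \emph{Spatial Statistics}, 8, 1--19.
\item Vecchia, A. V. (1988). Estimation and model identification for continuous spatial processes. \emph{J. R. Statist. Soc. B}, 50, 297--312.
\item Wendland, H. (2005). \emph{Scattered Data Approximation}. Cambridge University Press.
\item Whittle, P. (1954). On stationary processes in the plane. \emph{Biometrika}, 41, 434--449.
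\item Zhang, H. (2004). Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. \emph{J. Amer. Statist. Assoc.}, 99, 250--261.
\end{list}

\end{document}
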